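\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\What}{\widehat{\mathcal{W}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\No}{\mathrm{N}}
\newcommand{\Op}{O_{\mathrm p}}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Panel Information Matrix Test with Many Parameters}
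\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The panel information matrix (PIM) test checks $p(p+1)/2$ restrictions on a likelihood with $p$ common parameters, and its theory holds $p$ fixed. We determine how fast $p$ may diverge with $n$ individuals and $T$ periods, within the range $p^2\le c_0n$ for a small constant $c_0$. For static likelihoods that satisfy moment conditions, with $n/T^2\to0$, the statistic evaluated at the true parameter is asymptotically chi-square if and only if $p^2/n\to0$. We then study the feasible statistic in a Gaussian fixed-effects regression with Gaussian regressors and known error variance, which has no incidental-parameter bias. As $T\to\infty$, it is asymptotically chi-square if and only if both $p^2/n\to0$ and $p^3/(nT)\to0$. In this regression the parametric bootstrap controls size but can lose all power. If $p^2/n\to0$ and $p^3/(nT)\to\infty$, its power against Gaussian random slopes of standardized variance $2xp/(n(T-1))$ tends to zero for $0<x<2$ and to one for $x>2$. A trace of the same indicators detects all these alternatives, and attains the power envelope of invariant tests whenever $p=o(nT)$.
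\end{abstract}

\section{Introduction}

A likelihood with $p$ parameters implies $q=p(p+1)/2$ information equalities, which the test of White (1982) examines jointly. Schumann (2026) carries this test over to panels with fixed effects. The resulting PIM statistic has a central $\chi^2_q$ limit for the profile likelihood if $n/T^2\to0$, and for the bias-free target likelihood whenever $n,T\to\infty$. A parametric bootstrap is recommended for the remaining size distortions. These results hold $p$ fixed. Yet $q$ is often large: the three baseline specifications in that paper's applications have $(q,n)=(120,664)$, $(36,246)$ and $(66,197)$.

This paper determines how far the restriction to fixed $p$ can be relaxed. We consider $p,T\to\infty$ with $p^2\le c_0n$ for a small constant $c_0$. The first result covers static likelihoods in the regime $n/T^2\to0$, under moment bounds on the period scores, the Hessians and the profiling error. In every such model, the statistic evaluated at the true common parameter is asymptotically $\chi^2_q$ if and only if $p^2/n\to0$.

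The second result allows any relation between $n$ and $T$ and treats the feasible statistic. It concerns a Gaussian regression with fixed effects, Gaussian regressors and known error variance, in which the profile and target statistics coincide. Under the null hypothesis, the $\chi^2_q$ approximation holds if and only if
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac{2p^2(p+T)}{n(T-1)}\to0,
\qquad\text{that is,}\qquad
p=o\bigl(\min\{n^{1/2},(nT)^{1/3}\}\bigr).
\end{equation}
The length of the panel therefore limits the test even when there is no incidental-parameter bias.

The third result shows that better critical values do not remove this limit. In the same regression, let the slopes vary across individuals with standardized variance $2xp/(n(T-1))$. If $p^2=o(n)$, the standardized statistic is centered at $(1-x)^2\Lambda$ to first order. Heterogeneity thus \emph{lowers} the statistic until $x$ reaches $2$. When $\Lambda\to\infty$, the bootstrap PIM has power tending to zero for $0<x<2$. This happens against neglected heterogeneity, the alternative for which information matrix tests are score tests (Chesher, 1984). The failure is avoidable. A trace of the same indicators has power tending to one against these alternatives, and it is asymptotically optimal among invariant tests for all $p=o(nT)$.

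The mechanism is the correlation between skewed moment conditions and their estimated covariance matrix. In fixed dimension it is familiar from Chesher and Spady (1991) and Altonji and Segal (1996). Low size-adjusted power of outer-product statistics appears in the simulations of Horowitz (1994) and Davidson and MacKinnon (1998). With a growing number of moments and an estimated covariance matrix, the theorems of Donald, Imbens and Newey (2003), Hjort, McKeague and Van Keilegom (2009) and Chen, Peng and Qin (2009) need at least $q^2/n\to0$, which here means $p=o(n^{1/4})$. Larger dimensions have been reached under other structure: exponential families (Portnoy, 1988), known covariance (Peng and Schick, 2018), independent coordinates (Pan and Zhou, 2011; see also Li, Pan and Zhou, 2026), and symmetrically distributed moments (Boot and Ligtenberg, 2025). Information matrix indicators are skewed, and their $q$ entries are driven by only $p$ scores, so these results do not apply. A positivity argument in our proof goes back to Jonsson (2010) for scalars and is used by Wang and Zhou (2026) in fixed dimension. We know of no earlier work that gives the boundary \eqref{eq:Lambda} or the power transition at $x=2$.

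Section~\ref{sec:setup} defines the statistic and the two designs. Section~\ref{sec:limit} derives the limiting distributions, and Section~\ref{sec:boot} treats the bootstrap. Section~\ref{sec:sim} relates the results to existing simulations, and Section~\ref{sec:concl} states what remains open. The appendices contain the assumptions, intermediate results and proofs.

\section{Pseudo-likelihoods with many common parameters}\label{sec:setup}

Let $\ell_i(\theta)$, $\theta\in\R^p$, be the time-averaged pseudo-log-likelihood of individual $i$ after the fixed effect has been eliminated. Its information matrix indicator is
\[
D_i(\theta)=T\,\partial_\theta\ell_i(\theta)\,\partial_\theta\ell_i(\theta)'+\partial^2_{\theta\theta'}\ell_i(\theta).
\]
We identify the space $\Sym$ of symmetric $p\times p$ matrices, with inner product $\ip AB=\tr AB$, with $\R^q$. The PIM statistic based on all $q$ indicators is
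\begin{equation}\label{eq:W}
\W(\theta)=\Bigl(\sum_iD_i(\theta)\Bigr)'\Bigl(\sum_iD_i(\theta)D_i(\theta)'\Bigr)^{-1}\Bigl(\sum_iD_i(\theta)\Bigr)=\mathbf 1'P\mathbf 1 .
\end{equation}
Here the $D_i(\theta)$ are read as $q$-vectors, and $P$ projects on the column space of the $n\times q$ matrix with these rows. The last expression defines the statistic when the inverse does not exist. It shows that $0\le\W(\theta)\le n$ and that nonsingular linear maps of the indicators have no effect.

We write $D_i=D_i(\theta_0)$, $\W=\W(\theta_0)$ and $\What=\W(\hat\theta)$, where $\hat\theta$ maximizes $\sum_i\ell_i$. A statistic is called \emph{asymptotically $\chi^2_q$} if its Kolmogorov distance from that law tends to zero. When $q\to\infty$, this means that it converges to $\No(0,1)$ after subtracting $q$ and dividing by $\sqrt{2q}$. Throughout, $\gamma=q/n$.

\subsection{Static likelihoods and the Gaussian regression}

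The first design, Assumption~\ref{ass:static}, is a class of static models. Given the time-invariant characteristics of an individual, the period scores and Hessians are i.i.d.\ and satisfy the first two Bartlett identities. The indicator may also contain a profiling error whose linear functionals are of order $T^{-1/2}$ and whose mean has norm of order $\sqrt p/T$.

The second design, Assumption~\ref{ass:gauss}, is the regression
\begin{equation}\label{eq:model}
Y_{it}=\alpha_i+X_{it}'\theta_i+\varepsilon_{it},\qquad
\theta_i=\theta_0+\tau\Sigma^{-1/2}b_i ,
\end{equation}
with standard normal $\varepsilon_{it}$ and $b_i$. The regressors are Gaussian around individual means, with covariance $\Sigma$. The fitted likelihood has a common slope and unit error variance, so it is correctly specified if and only if $\tau=0$. Its profile and target versions differ by a term that does not involve $\theta$, and hence give the same statistic.

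Put $m=T-1$. By invariance we may take $\Sigma=I$. An orthonormal within transformation leaves, for each individual, an $m\times p$ standard normal matrix $X_i$ and an error vector $\xi_i=\varepsilon_i+\tau X_ib_i$ with $\varepsilon_i\sim\No(0,I_m)$. After dropping the factor $m/T$,
\begin{equation}\label{eq:Dgauss}
D_i=Z_iZ_i'-H_i,\qquad Z_i=X_i'\xi_i/\sqrt m,\qquad H_i=X_i'X_i/m .
\end{equation}
We use the abbreviations $\nu=(p+T)/m$ and $\zeta=\nu/p$. Thus $\Lambda=2\nu p^2/n$, and $\zeta\to0$ when $p,T\to\infty$.

\section{The PIM test as the dimension grows}\label{sec:limit}

Let $V$ be the $q\times q$ second-moment matrix of $D_i$. Put $d_i=V^{-1/2}D_i$ and $\mu=\E d_i$, and let $d$ be a generic copy of $d_i$. For a positive semidefinite $q\times q$ matrix $R$, define
\[
v(R)=\E\Bigl[\frac{d}{1+d'Rd}\Bigr].
\]
This is the mean of the indicator after large observations have been downweighted. The first lemma shows that $v$, rather than $\mu$, determines the location of the statistic. The fluctuations are those of $U=n^{-1}\sum_{i\ne j}d_i'd_j$.

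\begin{lem}\label{lem:expansion}
Let Assumption~\ref{ass:std} hold with constant $K$. There are $c_0,C>0$, depending only on $K$, such that the following holds if $\gamma\le c_0$ and $n\to\infty$. Put $\delta=C(\sqrt\gamma+n^{-1/4})$, $S=\sum_{i\ge3}d_id_i'$ and $\cE=\{\lambda_{\min}(S)\ge(1-\delta)n\}$, and let $R=S^{-1}$ on $\cE$.
\begin{enumerate}
\item[(i)] $\Pr(\cE^c)\le2e^{-\sqrt n}$. On $\cE$, $\|R\|\le2/n$ and $1-\op(1)\le\tr R/\gamma\le(1-\delta)^{-1}$.
\item[(ii)] For every nonrandom unit vector $e$,
\[
n\bigl(\E[\,|e'v(R)|;\cE]\bigr)^2-o(1)\le\E\W-q\le\frac{n\,\E[\,|v(R)|^2;\cE]}{1-\delta}+O(\gamma\sqrt q)+o(1).
\]
\item[(iii)] $\var(\W-U)=O(\delta q)$ and $\var\W=O(q)$.
\item[(iv)] If $q\to\infty$, $\gamma\to0$ and $|\mu|^2=o(\gamma)$, then $(\W-\E\W)/\sqrt{2q}\dto\No(0,1)$.
\end{enumerate}
\end{lem}

An individual with a large score has both a large indicator and a positive trace. Downweighting such individuals pulls $v$ toward a negative trace. In long panels the pull has size $\gamma/\sqrt p$ throughout the static class, which gives the first boundary.

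\begin{thm}\label{thm:static}
Let Assumption~\ref{ass:static} hold with constant $K$. There are $c_0,c,C>0$, depending only on $K$, such that if $p\to\infty$, $p^2\le c_0n$ and $n/T^2\to0$, then
\[
c\,\frac{p^2}{n}-o(1)\le\frac{\E\W-q}{\sqrt{2q}}\le C\,\frac{p^2}{n}+o(1).
\]
Along such sequences, $\W=\W(\theta_0)$ is asymptotically $\chi^2_q$ if and only if $p^2/n\to0$.
\end{thm}

In the Gaussian regression we can compute the pull and also account for the estimation of $\theta_0$. Call a sequence of designs \emph{admissible} if $p,T\to\infty$, $p^2\le c_0n$ for a small absolute constant $c_0$, and
\begin{equation}\label{eq:tau}
\tau^2=\frac{2xp}{n(T-1)}
\end{equation}
for a fixed $x\ge0$, with $p^2=o(n)$ if $x>0$. Let $e=I_p/\sqrt p\in\Sym$, and let $\Pi$ project on the traceless matrices.

\begin{lem}\label{lem:v}
Let Assumption~\ref{ass:gauss} hold along an admissible sequence. Then Assumption~\ref{ass:std} holds for large $n$ with an absolute constant $K$, and $|\mu|^2=o(\gamma)$. Uniformly over positive semidefinite $R$ with $\|R\|\le2/n$,
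\[
e'v(R)=\sqrt{8\zeta}\,\bigl\{x\gamma-\tr R+O(\gamma^{3/2}+\gamma/p)\bigr\},
\qquad
n|\Pi v(R)|^2=O\bigl(p\gamma(1+\Lambda)\bigr).
\]
\end{lem}

\begin{lem}\label{lem:plugin}
Under the same conditions, $\What-\W=p\cdot\Op\bigl(\sqrt{\zeta\Lambda}+\zeta\Lambda\bigr)=\op\bigl(p(1+\Lambda)\bigr)$.
\end{lem}

The three lemmas yield the behavior of the feasible statistic.

\begin{thm}\label{thm:gauss}
Let Assumption~\ref{ass:gauss} hold and let $p,T\to\infty$.
\begin{enumerate}
\item[(i)] Suppose $\tau=0$ and $p^2\le c_0n$. Then $\What$ is asymptotically $\chi^2_q$ if and only if $\Lambda\to0$. If $\Lambda\to\infty$, the test with $\chi^2_q$ critical values rejects with probability tending to one.
\item[(ii)] Suppose $p^2=o(n)$ and \eqref{eq:tau} holds for a fixed $x\ge0$. Then
\[
\frac{\What-q}{\sqrt{2q}}=N_n+(1-x)^2\Lambda+\op(1+\Lambda),\qquad N_n\dto\No(0,1).
\]
\end{enumerate}
\end{thm}

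\begin{rem}
The two rates in \eqref{eq:Lambda} meet at $n=T^2$. For longer panels the boundary is $n^{1/2}$, as in Theorem~\ref{thm:static}. For shorter panels it is $(nT)^{1/3}$. The reason is that all $p$ scores of an individual share the scale factor $|\varepsilon_i|^2/m$, whose variance is $2/m$. This common factor dominates the skewness of the indicators once $p$ exceeds $T$.
\end{rem}

\begin{rem}
When $\tau=0$, the Wald statistic for $\theta_0$ in \eqref{eq:model} is exactly $\chi^2_p$ for every $p\le nm$. Schumann (2026) shows that the PIM tolerates incidental parameters better than the Wald test. With respect to the number of common parameters, this example reverses the ranking.
\end{rem}

\section{Parametric bootstrap}\label{sec:boot}

The parametric bootstrap holds the regressors fixed and draws outcomes from the fitted model. In \eqref{eq:model} the statistic does not depend on $\theta_0$ or on the effects. Its bootstrap law is therefore exactly its null law given the regressors. Fix a level $\pi\in(0,1)$, put $z=\Phi^{-1}(1-\pi)$, and let $\hat c$ be the $1-\pi$ quantile of the bootstrap law. The test that rejects when $\What>\hat c$ has null rejection probability at most $\pi$ in every sample.

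\begin{thm}\label{thm:boot}
Let Assumption~\ref{ass:gauss} and \eqref{eq:tau} hold for a fixed $x\ge0$. Suppose $p,T\to\infty$, $p^2=o(n)$ and $\Lambda\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then
\[
\Pr(\What>\hat c)\to1-\Phi\bigl(z+\lambda x(2-x)\bigr).
\]
If $\lambda=\infty$, then $\Pr(\What>\hat c)\to0$ for $0<x<2$, and $\Pr(\What>\hat c)\to1$ for $x>2$.
\end{thm}

The limiting power falls below the level as soon as $\lambda>0$ and $0<x<2$. An example with $\lambda=\infty$ is $p\asymp n^{2/5}$ and $T\asymp n^{1/10}$. Under the conditions of the theorem, $\lambda>0$ forces $n/T^2\to\infty$. For fixed $p$, the target PIM is valid in that regime.

To measure the loss, put $\bar H=n^{-1}\sum_iH_i$ and consider
\[
Q=\sum_i\tr\bigl(\bar H^{-1}D_i(\hat\theta)\bigr).
\]
This is a panel version of the trace statistics of Presnell and Boos (2004) and Zhou, Song and Thompson (2012). For fixed $p$, related tests of slope homogeneity are studied by Pesaran and Yamagata (2008) and Breitung, Roling and Salish (2016). Call a test \emph{invariant} if adding a constant to the outcomes of any individual leaves it unchanged.

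\begin{thm}\label{thm:trace}
Let Assumption~\ref{ass:gauss} hold with $n\to\infty$, any $T\ge2$ and $p=o(nT)$. Suppose
\[
\kappa_n:=\tau^2\sqrt{np(T-1)(p+T)/2}\to\kappa\in[0,\infty].
\]
Every invariant test of level $\pi$ has power at most $\Phi(\kappa-z)+o(1)$. The test that rejects when $Q$ exceeds its $1-\pi$ bootstrap quantile has level $\pi$, and its power tends to $\Phi(\kappa-z)$.
\end{thm}

Under \eqref{eq:tau}, $\kappa_n=x\sqrt{p\Lambda}$. The trace test is consistent as soon as $\kappa_n\to\infty$. When $\lambda=\infty$, the power of the bootstrap PIM switches from zero to one only at $\kappa_n=2\sqrt{p\Lambda}$.

\section{Relation to the simulation evidence}\label{sec:sim}

We report no new simulations. The designs of Schumann (2026) have $p\le3$, so they cannot test our rates, but they display both effects qualitatively. At $n=125$ and $T=50$, the target PIM with $5\%$ asymptotic critical values rejects a true null with frequency $11.4\%$ in static probit ($q=3$) and $15.0\%$ in dynamic probit ($q=6$). At $n=125$ and $T=5$ in static probit, its bootstrap version rejects with frequency $5.2\%$ under the null. The frequency drops to $2.6\%$ under individual-specific error scales, which are a form of slope heterogeneity.

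\section{Conclusion}\label{sec:concl}

In the designs studied here, the $\chi^2$ approximation for the PIM extends to $p=o(\sqrt n)$ in long panels and fails when $p^2$ is a small fixed fraction of $n$. In the Gaussian regression with $n\gg T^2$ it extends only to $p=o((nT)^{1/3})$. Beyond that rate, while $p^2=o(n)$, the bootstrap restores size at the cost of a range of alternatives against which power vanishes. The trace statistic avoids this loss.

Three questions remain open. For nonlinear models we hold $\theta$ at its true value, and we assume rather than derive the bounds on the profiling error. We do not identify the limit law when $p^2/n$ has a positive limit. Finally, we do not treat the range between $p^2=c_0n$ and $q=n$. For $q\ge n$ the approximation fails trivially, because $\What\le n$.

\appendix

\section{Assumptions}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|g\|_r=(\E|g|^r)^{1/r}$. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$ that depends at most on $K$, $x$ and fixed moment orders. All laws may depend on $n$. The index $i$ is dropped for a generic individual.

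\begin{ass}[Standardized indicators]\label{ass:std}
The vectors $d_1,\dots,d_n\in\R^q$ are i.i.d.\ with $\E dd'=I_q$ and mean $\mu$, where $|\mu|^2\le\gamma$. For a constant $K>1$ and all $a\in\R^q$, $\E(a'd)^4\le K|a|^4$.
\end{ass}

This assumption is verified below for both designs. It implies $\E|d|^4\le Kq^2$.

\begin{ass}[Static likelihoods]\label{ass:static}
Individuals are i.i.d., and $D_i=D_i^0+\Delta_i$, where
\[
D_i^0=Z_iZ_i'-H_i,\qquad Z_i=T^{-1/2}\sum_ts_{it},\qquad H_i=T^{-1}\sum_tJ_{it}.
\]
For a constant $K$ and a $\sigma$-field $\cA_i$ of individual characteristics, the following hold.
\begin{enumerate}
\item[(i)] Given $\cA_i$, the pairs $(s_{it},J_{it})\in\R^p\times\Sym$ are i.i.d.\ over $t$. They satisfy $\E[s_{it}\mid\cA_i]=0$ and $\E[s_{it}s_{it}'\mid\cA_i]=\E[J_{it}\mid\cA_i]=:\mathcal I_i\succeq K^{-1}I_p$.
\item[(ii)] For every unit vector $a$, $\E[(a's_{it})^{16}+(a'J_{it}a)^8\mid\cA_i]\le K$.
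\item[(iii)] For every $A\in\Sym$, $\|\ip A{\Delta_i}\|_8\le K|A|/\sqrt T$. Moreover, $|\E\Delta_i|\le K\sqrt p/T$.
\end{enumerate}
\end{ass}

Here $s_{it}$ and $-J_{it}$ are the period score and Hessian along a curve $\theta\mapsto\alpha_i(\theta)$ that passes through the true effect and is determined by $\cA_i$. The target likelihood uses such a curve if its defining expectation also averages over the covariates. Parts (i) and (ii) accommodate logit and probit with bounded $|\theta_0|$, bounded effects, and conditionally i.i.d., uniformly sub-Gaussian regressors whose covariance is bounded below. Part (iii) is trivial when $\Delta_i=0$. For the profile likelihood it is a growing-$p$ version of the rates in Lemma C.2 of Schumann (2026), and we impose it as a condition.

\begin{ass}[Gaussian regression]\label{ass:gauss}
The data follow \eqref{eq:model} with $X_{it}=\bar x_i+\Sigma^{1/2}\tilde x_{it}$ and $\Sigma$ nonsingular. All entries of $\tilde x_{it}$, $b_i$ and $\varepsilon_{it}$ are independent standard normal, and they are independent of the $\bar x_i$. The effects $\alpha_i$ are unrestricted. The fitted model is $Y_{it}\sim\No(\alpha_i+X_{it}'\theta,1)$.
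\end{ass}

\section{Intermediate results}

We use the following published results.

\paragraph{Smallest eigenvalue (Oliveira, 2016).} Under Assumption~\ref{ass:std}, for $k\le n$ and $y>0$,
\begin{equation}\label{eq:oliveira}
\Pr\Bigl(\lambda_{\min}\Bigl(\sum_{i\le k}d_id_i'\Bigr)<k-9\sqrt{Kk(q+2y)}\Bigr)\le2e^{-y}.
\end{equation}

\paragraph{Degenerate U-statistics (Hall, 1984, Theorem 1).} Let $g_i$ be i.i.d.\ and let $f$ be a symmetric kernel, depending on $n$, with $\E[f(g_1,g_2)\mid g_1]=0$. Put $f_2(y,y')=\E[f(g_1,y)f(g_1,y')]$. If $(\E f_2^2+n^{-1}\E f^4)/(\E f^2)^2\to0$, then $\sum_{i\ne j}f(g_i,g_j)/(n\sqrt{2\E f^2})\dto\No(0,1)$.

We apply this to $f(g_1,g_2)=g_1'Ng_2$, where $N$ is symmetric with $\|N\|=O(1)$, and $g\in\R^k$ is centered with $\|a'g\|_4\lesssim|a|$. Then $\E f_2^2=O(k)$ and $\E f^4=O(k^2)$. The condition therefore holds if $\E f^2\asymp k\to\infty$.

\paragraph{Moment inequalities.} Let $F$ be a function of independent variables and let $F^{(i)}$ not depend on the $i$th. The Efron--Stein inequality gives $\var F\le\sum_i\E(F-F^{(i)})^2$. For standard normal arguments, the Poincar\'e inequality gives $\var F\le\E|\nabla F|^2$ (both in Boucheron, Lugosi and Massart, 2013). Martingale differences satisfy $\|\sum_tg_t\|_r^2\le C_r\sum_t\|g_t\|_r^2$ for $r\ge2$ (Burkholder, 1973). A polynomial $F$ of degree $k$ in Gaussian variables satisfies the hypercontractive bound $\|F\|_r\le(r-1)^{k/2}\|F\|_2$ (Janson, 1997).

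\paragraph{Gaussian matrices (Davidson and Szarek, 2001).} The largest singular value of a $k\times p$ standard normal matrix exceeds $\sqrt k+\sqrt p+y$ with probability at most $e^{-y^2/2}$. If $k\ge p$, the smallest falls below $\sqrt k-\sqrt p-y$ with at most the same probability.

\medskip
The next two lemmas compute the moments needed for the two designs.

\begin{lem}\label{lem:staticmom}
Let Assumption~\ref{ass:static} hold with $p=o(T)$. Let $\cR$ be a nonrandom positive semidefinite operator on $\Sym$ with $\|\cR\|\lesssim1/n$, and put $h^0=\ip{D^0}{\cR D^0}$. Then, for large $T$:
\begin{enumerate}
\item[(i)] $|A|\lesssim\|\ip A{D^0}\|_2\le\|\ip A{D^0}\|_8\lesssim|A|$ for all $A\in\Sym$;
\item[(ii)] $\|h^0-\E[h^0\mid\cA]\|_4\lesssim\gamma/\sqrt p$;
\item[(iii)] $\E[h^0\tr D^0]\ge c\tr\cR-C\gamma p/T$ for constants $c,C>0$.
\end{enumerate}
\end{lem}

\begin{proof}
We argue conditionally on $\cA$. All bounds are uniform and can be averaged at the end. Burkholder's inequality gives $\|a'Z\|_{16}\lesssim|a|$, also when some periods are omitted. By Minkowski's inequality, $\|AZ\|_{16}+\|As_t\|_{16}\lesssim|A|$. Write
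\[
\ip A{D^0}=T^{-1}\sum_{t,r}k^A_{tr},\qquad k^A_{tr}=s_t'As_r\ \ (t\ne r),\qquad k^A_{tt}=\ip A{s_ts_t'-J_t}.
\]
Conditioning on $s_2$ for the first bound, and diagonalizing $A$ for the second, we get
\begin{equation}\label{eq:k}
\|k^A_{12}\|_8\lesssim|A|,\qquad\|k^A_{11}\|_8\lesssim\sqrt p\,|A|.
\end{equation}

(i) The off-diagonal part is the martingale $2T^{-1}\sum_ts_t'A\sum_{r<t}s_r$, whose $L^8$ norm is $O(|A|)$. The diagonal part has $L^8$ norm $O(\sqrt{p/T}\,|A|)$. The two parts are uncorrelated, and the first has variance $2(1-1/T)\tr(A\mathcal I)^2\ge K^{-2}|A|^2$. This proves (i). In particular $\|D^0\|_8\lesssim p$, and the same holds with one period omitted.

(ii) Let the superscript $(t)$ indicate that period $t$ is omitted from the sums. Then $D^0=D^{(t)}+E_t$, where
\[
E_t=T^{-1/2}\bigl(s_tZ^{(t)\prime}+Z^{(t)}s_t'\bigr)+T^{-1}(s_ts_t'-J_t),\qquad\|E_t\|_8\lesssim p/\sqrt T .
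\]
The matrix $M=\cR D^{(t)}$ is independent of period $t$ and has $\|M\|_8\lesssim p/n$. We have
\[
h^0-h^{(t)}=4T^{-1/2}s_t'MZ^{(t)}+2T^{-1}k^M_{tt}+\ip{E_t}{\cR E_t}.
\]
Its $L^4$ norm is $O\bigl(p^{3/2}/(n\sqrt T)+p^2/(nT)\bigr)=O\bigl(p^{3/2}/(n\sqrt T)\bigr)$. The $t$th Doob martingale difference of $h^0$ has at most twice this norm. Burkholder's inequality gives the bound $p^{3/2}/n\asymp\gamma/\sqrt p$.

(iii) Let $|A|=1$. Expand $\E[\tr D^0\ip A{D^0}^2]$ as $T^{-3}$ times a sum of terms $\E[k^Ik^Ak^A]$. A term vanishes unless each of its periods occurs in at least two factors, so at most three periods occur.

With three periods, the factors form a triangle. There are $8T(T-1)(T-2)$ such terms, each equal to $\tr(\mathcal I^2A\mathcal IA)\ge K^{-3}$. With one period, there are $T$ terms, each $O(p^2)$ by \eqref{eq:k}.

With two periods, there are $O(T^2)$ terms. Those with at most one diagonal factor are $O(p)$ by \eqref{eq:k}. The others have one diagonal factor in each period and one off-diagonal factor. They equal $|f(A)|^2$ or $f(I)'Af(A)$, where $f(A)=\E[s_1k^A_{11}]$. The linear map $f:\Sym\to\R^p$ has norm $O(\sqrt p)$, so $|f(I)|\lesssim p$. Altogether,
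\[
\E[\tr D^0\ip A{D^0}^2]\ge c-C(p/T)(1+|f(A)|).
\]
Let $A_1,\dots,A_q$ be an orthonormal eigenbasis of $\cR$. Since $f$ has rank at most $p$, $\sum_j|f(A_j)|^2\lesssim p^2$, and hence $\sum_j|f(A_j)|\lesssim q$. Weighting the last display by the eigenvalues of $\cR$ and summing proves (iii).
\end{proof}

\begin{lem}\label{lem:gaussmom}
Let Assumption~\ref{ass:gauss} hold along an admissible sequence, and put $d_e=e'd$. Then $V\succeq2I_q$, $\mu=\mu_ee$ and $\E[d_e\,dd']=a\Pi+(\E d_e^3)ee'$, where $\E d_e^3=O(1)$ and
\[
a=\sqrt{8\zeta}\,\{1+O(\sqrt\gamma+1/p)\},\qquad
\mu_e=x\gamma\sqrt{8\zeta}\,\{1+O(\sqrt\gamma+1/p)\}.
\]
\end{lem}

\begin{proof}
The law of $D$ is invariant under $D\mapsto ODO'$ for orthogonal $O$. The invariant matrices are the multiples of $e$, and the action on the traceless matrices is irreducible. Hence $\mu$ is a multiple of $e$. The symmetric operators $V$ and $\E[d_edd']$ commute with the action, so they are scalar on each of the two subspaces. Hypercontractivity gives $\E d_e^3=O(1)$.

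For $A\in\Sym$, Wick's formula gives
\begin{equation}\label{eq:HAH}
\E[HAH]=(1+1/m)A+(\tr A/m)I_p .
\end{equation}
In particular $\E H^2=\nu I_p$. Given $X$, $Z$ is centered normal with covariance $H+\tau^2mH^2\succeq H$. Therefore $\E\ip AD^2\ge2\E\tr(AH)^2\ge2|A|^2$, and
\[
\E D=\omega I_p,\qquad\omega:=\tau^2m\nu=2x\zeta p^2/n\lesssim\zeta\gamma .
\]
Hypercontractivity and the bound on singular values give, in every fixed $L^r$,
\begin{equation}\label{eq:sizes}
\|X\|\lesssim\sqrt{m\nu},\quad\|H\|\lesssim\nu,\quad|H|\lesssim\sqrt{p\nu},\quad|Z|+|b|\lesssim\sqrt p,\quad|\xi|\lesssim\sqrt m .
\end{equation}

Suppose first that $\tau=0$, and let $A$ be traceless with $|A|=1$. By \eqref{eq:HAH}, $\E(\tr D)^2=2p\nu$ and $\E\ip AD^2=2(1+1/m)$. Writing $g_1,\dots,g_m$ for the rows of $X$,
\[
\E[\tr D\ip AD^2]=8\,\E\tr(H^2AHA)=\frac8{m^3}\sum_{j,k,l}\E[(g_j'g_k)(g_k'Ag_l)(g_l'Ag_j)].
\]
The summand is $1$ for distinct indices and $p+2$ if $j=k\ne l$. It is $2$ for each of the other two single coincidences, and $2(p+4)$ if $j=k=l$. The sum is thus $m\{(m+1)(m+p+2)+2\}$, and
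\[
a=\frac{\E[\tr D\ip AD^2]}{\|\tr D\|_2\,\E\ip AD^2}=\frac{4\{m+p+2+2/(m+1)\}}{m\sqrt{2p\nu}}=\sqrt{8\zeta}\,\{1+O(1/p)\}.
\]

For $\tau>0$, write $Z=Z^0+Z^1$ with $Z^1=\tau\sqrt m\,Hb$, and let $D^0$ be the indicator formed from $Z^0$. The coordinates of $Z^0$ and $Z^1$ have variances $1$ and $\omega$, so $\|D_{12}-D^0_{12}\|_2\lesssim\sqrt\omega$. Also $\E(Z^{0\prime}Z^1)^2=\tau^2m\,\E\tr H^3\lesssim\omega p\nu$ by \eqref{eq:sizes}. Since $\omega\lesssim\zeta$,
\[
\|\tr D-\tr D^0\|_2\lesssim\sqrt{\omega p\nu}+p\omega\lesssim\sqrt\omega\,\|\tr D^0\|_2 .
\]
Now compute $a$ with $\ip AD$ proportional to $D_{12}$. By H\"older's inequality and hypercontractivity, it differs from its value at $\tau=0$ by $O(\sqrt\omega)=O(\sqrt{\zeta\gamma})$. Finally, $\mu_e=p\omega/\|\tr D\|_2=\{1+O(\sqrt\omega)\}\,\omega/\sqrt{2\zeta}$, which has the stated form.
\end{proof}

\section{Proofs}

Throughout, $\phi(h)=h/(1+h)$ and $\psi(h)=h-\phi(h)$. For $h,h'\ge0$,
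\begin{equation}\label{eq:lip}
|\phi(h)-\phi(h')|\le|h-h'|,\qquad|\psi(h)-\psi(h')|\le(h+h')|h-h'| .
\end{equation}

\begin{proof}[\textup{\textbf{Proof of Lemma~\ref{lem:expansion}}}]
(i) Apply \eqref{eq:oliveira} with $y=\sqrt n$, and choose $c_0$ so that $\delta\le1/2$ for large $n$. This gives the probability bound and the upper bounds. The lower bound follows from $\tr R\ge q^2/\tr S$, because $\tr S=nq(1+\op(1))$ by Chebyshev's inequality.

(ii) We have $\E\W=\E\tr P+n(n-1)\E P_{12}$. On $\cE$, $\tr P=q$. The event $\cE^c$ contributes $o(1)$, since $|P_{12}|\le1$. On $\cE$, put $g=d_1'Rd_2$ and $k=(1+d_1'Rd_1)(1+d_2'Rd_2)$, so that $k-g^2\ge1$. The Woodbury formula gives
\[
P_{12}=\frac g{k-g^2}=\frac gk+\sum_{j\ge1}\frac{g^{2j+1}}{k^{j+1}} .
\]
Given $S$, the first term has mean $v(R)'Rv(R)$. The $j$th term of the series is $\ip{\Psi_j(d_1)}{\Psi_j(d_2)}$, where
\[
\Psi_j(d)=(R^{1/2}d)^{\otimes(2j+1)}/(1+d'Rd)^{j+1},
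\]
so its conditional mean is nonnegative. The absolute values of these terms sum to at most $|g|^3$. Since $\E[g^4\mid S]\le K\|R\|^4\E|d|^4\lesssim q^2/n^4$, the series contributes between $0$ and $O(q^{3/2}/n)=O(\gamma\sqrt q)$ to $\E\W$.

The upper bound now follows from $\|R\|\le1/((1-\delta)n)$. For the lower bound, apply the Cauchy--Schwarz inequality twice:
\[
\E[v'Rv;\cE]\ge\E\Bigl[\frac{(e'v)^2}{e'Se};\cE\Bigr]\ge\frac{(\E[\,|e'v|;\cE])^2}{n-2}.
\]

(iii) Let $S_1=\sum_{i\ge2}d_id_i'$ and $\mathbf s=\sum_{i\ge2}d_i$. Let $\W^{(1)}$ and $U^{(1)}$ omit $d_1$, so that $U-U^{(1)}=2d_1'\mathbf s/n$. Assumption~\ref{ass:std} gives $\E|\mathbf s|^4\lesssim n^2q^2$. All contributions from $\cE^c$ below are thus smaller than any power of $1/n$.

On $\cE$, $S_1\succeq(1-\delta)nI$. Put $\beta_1=S_1^{-1}\mathbf s$, $u_1=d_1'\beta_1$ and $h_1=d_1'S_1^{-1}d_1$. The Sherman--Morrison formula gives
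\[
\W-\W^{(1)}=\frac{2u_1+h_1-u_1^2}{1+h_1},\qquad\text{so}\qquad|\W-\W^{(1)}-2u_1|\le2h_1+2u_1^2 .
\]
Since $|\beta_1|\le2|\mathbf s|/n$ and $h_1\le2|d_1|^2/n$,
\begin{equation}\label{eq:u}
\E[u_1^4+h_1^2;\cE]\lesssim\gamma^2 .
\end{equation}

It remains to compare $\beta_1$ with $\mathbf s/n$. For $y\ge1-\delta\ge1/2$, we have $(1/y-1)^2\le2|y-1|\le2(y-1+2\delta)$. Hence, on $\cE$,
\[
|\beta_1-\mathbf s/n|^2\le2n^{-2}\,\mathbf s'(S_1/n-I+2\delta I)\mathbf s .
\]
Off $\cE$, the right side is at least $-2|\mathbf s|^2/n^2$. Separating $d_2$ from $\mathbf s$, and using $|\E[|d|^2d]|\le\sqrt Kq$,
\[
\E[\mathbf s'S_1\mathbf s]/n\le\E(d_2'\mathbf s)^2\le Kq^2+2\sqrt K\,qn|\mu|+\E|\mathbf s|^2 .
\]
It follows that $\E[|\beta_1-\mathbf s/n|^2;\cE]\lesssim\gamma^{3/2}+\delta\gamma\lesssim\delta\gamma$. Together with \eqref{eq:u}, this shows that $(\W-U)-(\W^{(1)}-U^{(1)})$ has second moment $O(\delta\gamma)$. The Efron--Stein inequality gives $\var(\W-U)\lesssim\delta q$. Finally,
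\[
U-\E U=\frac1n\sum_{i\ne j}(d_i-\mu)'(d_j-\mu)+\frac{2(n-1)}n\sum_i\mu'(d_i-\mu).
\]
The two terms have variances at most $2q$ and $4n|\mu|^2\le4q$. Hence $\var\W\lesssim q$.

(iv) The linear term in the last display is now $\op(\sqrt q)$, and $\delta\to0$. The kernel of the first term has second moment $\tr(I-\mu\mu')^2\in[q-1,q]$. Hall's theorem and (iii) give the claim.
\end{proof}

We shall twice use the following fact. If random variables with bounded variances converge in law to $\No(0,1)$, then their means tend to zero. Indeed, tightness bounds the means, so the second moments are bounded and the sequence is uniformly integrable.

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:static}}}]
The rate conditions imply $p=o(T)$. By Lemma~\ref{lem:staticmom}(i) and Assumption~\ref{ass:static}(iii), the eigenvalues of $V$ are bounded above and away from zero. Also $|\mu|^2\lesssim p/T^2=o(\gamma)$, and Assumption~\ref{ass:std} holds with a constant depending only on $K$.

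Fix $R$ with $\|R\|\le2/n$. Put $\cR=V^{-1/2}RV^{-1/2}$, $h=\ip D{\cR D}$ and $h^0=\ip{D^0}{\cR D^0}$. Then $\|h\|_4+\|h^0\|_4\lesssim\gamma$ and $\|h-h^0\|_2\lesssim\gamma/\sqrt T$. By duality, every scalar random variable $g$ satisfies $|\E[D^0g]|\lesssim\|g\|_2$ and $|\E[\Delta g]|\lesssim\|g\|_2/\sqrt T$. Therefore, in Frobenius norm and uniformly in $R$,
\[
V^{1/2}v(R)=\E\Delta-\E[D\phi(h)]=-\E[D^0\phi(h^0)]+O\bigl(\sqrt p/T+\gamma/\sqrt T\bigr).
\]
The remainder is $o(\sqrt{p/n})$, because $n=o(T^2)$ and $p=o(T)$.

Since $\E[D^0\mid\cA]=0$, any function of $\E[h^0\mid\cA]$ may be subtracted from the multiplier of $D^0$. By \eqref{eq:lip} and Lemma~\ref{lem:staticmom}(ii),
\[
|\E[D^0\phi(h^0)]|\lesssim\gamma/\sqrt p,\qquad|\E[D^0\psi(h^0)]|\lesssim\gamma^2/\sqrt p .
\]
The first bound gives $n|v(R)|^2\lesssim\gamma p+o(p)$. Lemma~\ref{lem:expansion}(ii) then yields the upper bound of the theorem.

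If $\tr R\ge\gamma/2$, the second bound and Lemma~\ref{lem:staticmom}(iii) give
\[
\E[\phi(h^0)\tr D^0]\ge c\gamma-C\gamma p/T-C\gamma^2\ge c\gamma/2
\]
for small $c_0$ and large $n$. Take $e=V^{1/2}I_p/|V^{1/2}I_p|$, where the denominator is of order $\sqrt p$. Then $|e'v(R)|\ge c'\gamma/\sqrt p-o(\sqrt{p/n})$ for some $c'>0$. Lemma~\ref{lem:expansion}(i) and (ii) yield the lower bound.

If $p^2/n\to0$, Lemma~\ref{lem:expansion}(iv) shows that $\W$ is asymptotically $\chi^2_q$. Conversely, suppose that it is. The standardized statistic has bounded variance by Lemma~\ref{lem:expansion}(iii), so its mean tends to zero. The lower bound forces $p^2/n\to0$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma~\ref{lem:v}}}]
Each $a'd$ is a Gaussian polynomial of degree at most six, and $|\mu|^2\lesssim\zeta\gamma^2$ by Lemma~\ref{lem:gaussmom}. This proves the first two claims.

Put $h=d'Rd$ and $M=V^{-1/2}Rd\in\Sym$. In every fixed $L^r$, $h\lesssim\gamma$ and $|M|\lesssim p/n$. As a function of $(X,b,\varepsilon)$, $h$ has gradients
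\begin{align*}
\nabla_\varepsilon h&=4m^{-1/2}XMZ,\qquad\nabla_bh=4\tau m^{-1/2}X'XMZ,\\
\nabla_Xh&=4m^{-1/2}(\xi Z'M+\tau XMZb')-4m^{-1}XM .
\end{align*}
Using \eqref{eq:sizes}, $p\le m\nu$ and $\tau^2m\nu=\omega$, we obtain
\[
\E|\nabla_\varepsilon h|^2\lesssim p^3\nu/n^2,\qquad\E|\nabla_{X,b}h|^2\lesssim p^3(1+\omega\nu)/n^2 .
\]
The Poincar\'e inequality, applied jointly and then conditionally on $\varepsilon$, gives
\begin{equation}\label{eq:varh}
\var h\lesssim\gamma^2\zeta,\qquad\E\var(h\mid\varepsilon)\lesssim p^3(1+\omega\nu)/n^2 .
\end{equation}

Rotation invariance also holds given $\varepsilon$, so $\E[\Pi d\mid\varepsilon]=0$. Thus
\[
\Pi v(R)=-\E\bigl[\Pi d\,\{\phi(h)-\phi(\E[h\mid\varepsilon])\}\bigr].
\]
By duality, \eqref{eq:lip} and \eqref{eq:varh}, $n|\Pi v(R)|^2\lesssim p(\gamma+\omega\Lambda)\lesssim p\gamma(1+\Lambda)$.

For the remaining coordinate,
\[
e'v(R)=\mu_e-\E[d_eh]+\cov(d_e,\psi(h))+\mu_e\E\psi(h).
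\]
Lemma~\ref{lem:gaussmom} gives $\E[d_eh]=a\tr R+O(1/n)$, and $1/n\lesssim\gamma\sqrt\zeta/p$. By \eqref{eq:lip}, \eqref{eq:varh} and hypercontractivity, the covariance is bounded in absolute value by $\|(h+\E h)(h-\E h)\|_2\lesssim\gamma^2\sqrt\zeta$. The last term is $O(\gamma^3\sqrt\zeta)$. Inserting the values of $a$ and $\mu_e$ completes the proof.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma~\ref{lem:plugin}}}]
Put $G=(\sum_iH_i)^{-1}$, $\eta=\sqrt m(\hat\theta-\theta_0)=G\sum_jZ_j$ and $w_i=H_i\eta$. Then
\[
F_i:=D_i(\hat\theta)-D_i=-Z_iw_i'-w_iZ_i'+w_iw_i' .
\]
Let $\mathbf D$ and $\mathbf F$ be the $n\times q$ matrices with rows $d_i$ and $V^{-1/2}F_i$. Let $\hat S=(\mathbf D+\mathbf F)'(\mathbf D+\mathbf F)$, and let $\hat P$ project on the columns of $\mathbf D+\mathbf F$. Let $\beta$ and $r=\mathbf 1-\mathbf D\beta$ be the coefficient and the residual from regressing $\mathbf 1$ on $\mathbf D$. We have
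\[
n-\W=|r|^2,\qquad n-\What=|r-\mathbf F\beta|^2-|\hat P(r-\mathbf F\beta)|^2 .
\]
Since $\mathbf D'r=0$, it follows that
\begin{equation}\label{eq:perturb}
|\What-\W|\le2|r'\mathbf F\beta|+|\mathbf F\beta|^2+2|\mathbf F'r|^2/\lambda_{\min}(\hat S).
\end{equation}

\emph{Step 1: preliminary bounds.} By Lemma~\ref{lem:expansion}(i), $|\beta|^2=\Op(\gamma)$. Hence $B=V^{-1/2}\beta\in\Sym$ has $|B|^2=\Op(\gamma)$. In the notation of \eqref{eq:u}, $r_1=(1-u_1)/(1+h_1)$. The $n$ analogues of $\cE$ hold simultaneously with probability tending to one, so \eqref{eq:u} gives $\sum_ir_i^4=\Op(n)$. By the Cauchy--Schwarz inequality, identically distributed $g_i\ge0$ then satisfy
\begin{equation}\label{eq:weights}
\sum_i(1+r_i^2)g_i=\Op(n\|g_1\|_2).
\end{equation}
Next, let $N_i$ be i.i.d.\ positive semidefinite $p\times p$ matrices whose mean is a multiple of $I_p$. Bounding the centered sum in Frobenius norm gives $\|\sum_iN_i\|=\Op((n/p+\sqrt n)\|\tr N_1\|_2)$. As $p^2\le n$, \eqref{eq:sizes} yields, for $k\in\{0,2\}$,
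\begin{equation}\label{eq:opnorms}
\Bigl\|\sum_i\|H_i\|^kZ_iZ_i'\Bigr\|=\Op(n\nu^k),\qquad\Bigl\|\sum_i\|H_i\|^kH_i^2\Bigr\|=\Op(n\nu^{k+1}).
\end{equation}
The bound on singular values gives $\|G\|=\Op(1/n)$. Thus $\Gamma=G(\sum_jZ_jZ_j')G$ has $\|\Gamma\|=\Op(1/n)$.

\emph{Step 2: random signs.} Let $\E_s$ denote expectation given all $X_i$ and $\xi_i\xi_i'$. This conditioning fixes $H_i$, $Z_iZ_i'$, $B$ and $r$. It leaves the signs of the $Z_i$ independent and uniform, so $\E_s\eta\eta'=\Gamma$. Markov's inequality under $\E_s$, with \eqref{eq:sizes}, \eqref{eq:weights} and \eqref{eq:opnorms}, gives
\begin{equation}\label{eq:w}
|\eta|^2=\Op(p/n),\qquad\sum_i(1+r_i^2)|w_i|^2=\Op(p\nu),\qquad\sum_i|Bw_i|^2=\Op(\nu\gamma).
\end{equation}
If $a_{ij}$ is bilinear in $(Z_i,Z_j)$, with coefficients fixed by the conditioning, then $\E_s|\sum_{i\ne j}a_{ij}|^2\le2\sum_{i,j}|a_{ij}|^2$.

\emph{Step 3: the term $r'\mathbf F\beta$.} It equals $-2\sum_{i,j}r_iZ_i'BH_iGZ_j+\sum_ir_iw_i'Bw_i$. By \eqref{eq:w}, the last sum is $\Op(\nu\sqrt{p\gamma})$. The diagonal of the double sum is bounded by
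\[
\Bigl(\sum_i|BZ_i|^2\Bigr)^{1/2}\|G\|\Bigl(\sum_ir_i^2\|H_i\|^2|Z_i|^2\Bigr)^{1/2}=\Op(\nu\sqrt{p\gamma}).
\]
The off-diagonal part has conditional second moment at most $2\|\Gamma\|\,|B|^2\sum_ir_i^2\|H_i\|^2|Z_i|^2=\Op(\nu^2p\gamma)$. Hence $r'\mathbf F\beta=\Op(\nu\sqrt{p\gamma})$.

\emph{Step 4: the term $\mathbf F\beta$.} We have
\[
|\mathbf F\beta|^2\le8\sum_i(Z_i'BH_i\eta)^2+2|\eta|^2\sum_i\|H_i\|^2|BH_i\eta|^2 .
\]
The conditional means of the two sums are at most $\|\Gamma\|\sum_i\|H_i\|^2|BZ_i|^2$ and $\|\Gamma\|\sum_i\|H_i\|^2|BH_i|^2$. By \eqref{eq:opnorms}, these are $\Op(\nu^2\gamma)$ and $\Op(\nu^3\gamma)$. Since $p\nu/n\lesssim1$, we get $|\mathbf F\beta|^2=\Op(\nu^2\gamma)$.

\emph{Step 5: the term $\mathbf F'r$.} Because $V\succeq2I_q$,
\[
|\mathbf F'r|\le2\Bigl|\sum_{i,j}r_iZ_iZ_j'GH_i\Bigr|+\sum_i|r_i||w_i|^2 .
\]
The last sum and the diagonal of the double sum are $\Op(p\nu)$. The off-diagonal part has conditional second moment at most $2\|\Gamma\|\sum_ir_i^2|Z_i|^2|H_i|^2=\Op(p^2\nu)$. Hence $|\mathbf F'r|^2=\Op(p^2\nu^2)$.

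\emph{Step 6: the smallest eigenvalue.} Let $J=\{i:|w_i|^2\le\sqrt\zeta\}$. By \eqref{eq:w}, $\sum_i|w_i|^2=\Op(\zeta n)$. With probability tending to one, $J$ therefore omits at most $\zeta^{1/4}n$ indices. There are $e^{o(n)}$ such subsets. Apply \eqref{eq:oliveira} to each, with $y$ a small multiple of $n$. For small $c_0$, a union bound gives $\lambda_{\min}(\sum_{i\in J}d_id_i')\ge n/4$ with probability tending to one. Uniformly over $A\in\Sym$ with $|A|\le1$,
\[
\sum_{i\in J}\ip A{F_i}^2\le8\sqrt\zeta\,\Bigl\|\sum_iZ_iZ_i'\Bigr\|+2\sqrt\zeta\sum_i|w_i|^2=\op(n).
\]
Using only the rows in $J$, we conclude that $\lambda_{\min}(\hat S)\ge n/8$ with probability tending to one.

Substitution in \eqref{eq:perturb} gives $\What-\W=\Op(\nu\sqrt{p\gamma}+\nu^2\gamma)$. This is the stated bound, since $\nu=p\zeta$ and $\nu\gamma\asymp\Lambda$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:gauss}}}]
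Note that $8n\zeta\gamma^2/\sqrt{2q}=\Lambda(1+o(1))$. In part (ii), $\gamma\to0$, so $\tr R/\gamma$ is bounded on $\cE$ and tends to one in probability. By Lemma~\ref{lem:v}, the two bounds in Lemma~\ref{lem:expansion}(ii) agree to first order, and
\[
\frac{\E\W-q}{\sqrt{2q}}=(1-x)^2\Lambda+o(1+\Lambda).
\]
Lemmas~\ref{lem:expansion}(iv) and~\ref{lem:plugin} complete part (ii). Taking $x=0$ gives sufficiency in part (i).

For necessity, let $x=0$ and let $c_0$ be small. Lemmas~\ref{lem:expansion}(i) and~\ref{lem:v} give $|e'v(R)|\ge\gamma\sqrt{2\zeta}$ with probability tending to one. Hence $(\W-q)/\sqrt{2q}$ has mean at least $\Lambda/5-o(1)$, and its variance is bounded. If $\Lambda\to\infty$ along a subsequence, Lemma~\ref{lem:plugin} shows that the standardized $\What$ tends to infinity in probability there. If instead $\Lambda\to\lambda\in(0,\infty)$ along a subsequence, then $\What-\W=\op(\sqrt q)$. A standard normal limit for the standardized $\What$ would carry over to $\W$ and force the mean to vanish, a contradiction.
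\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:boot}}}]
The critical value $\hat c$ is a function of the regressors, whose law does not depend on $\tau$. We may therefore determine its behavior under $\tau=0$.

Let $\lambda=\infty$. Under the null, $(\What-q)/(\Lambda\sqrt{2q})\to1$ in probability. By Markov's inequality, the conditional probabilities of deviations also vanish in probability. Hence $(\hat c-q)/(\Lambda\sqrt{2q})\to1$. Under \eqref{eq:tau}, the same transform of $\What$ tends to $(1-x)^2$. This limit is below one for $0<x<2$ and above one for $x>2$.

Let $\lambda<\infty$. Under the null, the preceding proofs give $(\What-q)/\sqrt{2q}=\lambda+U/\sqrt{2q}+\op(1)$. Form $\tilde d_i$ and $\tilde U$ from the same regressors and independent errors. Since $\E[d_i\mid X_i]=0$, the vector $(d_i,\tilde d_i)$ has covariance $I_{2q}$. Apply Hall's theorem to the kernels $c_1d_i'd_j+c_2\tilde d_i'\tilde d_j$. It shows that $(U,\tilde U)/\sqrt{2q}$ converges to a pair of independent standard normals.

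Consequently the conditional probability of $U/\sqrt{2q}\le y$, given the regressors, has mean tending to $\Phi(y)$ and second moment tending to $\Phi(y)^2$. It thus converges to $\Phi(y)$ in probability, and $(\hat c-q)/\sqrt{2q}\to\lambda+z$. By Theorem~\ref{thm:gauss}(ii), the power tends to $1-\Phi(z+\lambda-\lambda(1-x)^2)$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:trace}}}]
An invariant test is a function of the regressors and the within-transformed outcomes. Let $\xi$ stack the $\xi_i$, and let $\mathbf K$ be block diagonal with blocks $X_iX_i'$. Given the regressors, $\xi\sim\No(0,I+\tau^2\mathbf K)$.

By \eqref{eq:HAH}, hypercontractivity and Chebyshev's inequality, $|\mathbf K|^2=nmp(p+T)(1+\op(1))$. A union bound on the singular values gives $\|\mathbf K\|=\Op(p+T+\log n)$. Since $p=o(nT)$,
\begin{equation}\label{eq:K}
p\,\|\mathbf K\|^2/|\mathbf K|^2=\op(1).
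\end{equation}
Under the null, $N=(\xi'\mathbf K\xi-\tr\mathbf K)/(\sqrt2|\mathbf K|)$ is a standardized weighted sum of independent $\chi^2_1$ variables. By \eqref{eq:K} and Lyapunov's theorem, it is asymptotically standard normal, conditionally on the regressors.

Let $\kappa<\infty$. The eigenvalues $c_j$ of $\tau^2\mathbf K$ satisfy $\max_jc_j\to0$ and $\sum_jc_j^2\to2\kappa^2$ in probability. Let $g_j$ be the coordinates of $\xi$ in the eigenbasis. Under the null, the log-likelihood ratio at the true $\theta_0$ is
\[
\frac12\sum_j\Bigl\{\frac{c_jg_j^2}{1+c_j}-\log(1+c_j)\Bigr\}=\kappa N-\frac{\kappa^2}2+\op(1).
\]
The Neyman--Pearson lemma and Le Cam's third lemma give the upper bound.

Let $\mathbf M$ be the residual projection of the pooled within regression. Let $\hat{\mathbf K}$ be block diagonal with blocks $X_i\bar H^{-1}X_i'$. Then $m(Q+np)=\xi'\mathbf L\xi$, where $\mathbf L=\mathbf M\hat{\mathbf K}\mathbf M$. The bound on singular values gives $\|\bar H^{-1}-I\|=\op(1)$. Since $I-\mathbf M$ has rank $p$, \eqref{eq:K} implies
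\[
|\mathbf L-\mathbf K|\le\|\bar H^{-1}-I\|\,|\mathbf K|+2\sqrt p\,\|\mathbf K\|=\op(|\mathbf K|).
\]
Under the null, $(\xi'\mathbf L\xi-\tr\mathbf L)/(\sqrt2|\mathbf K|)$ therefore equals $N+\op(1)$. The bootstrap reproduces its conditional null law exactly, so the test has level $\pi$ and its standardized critical value tends to $z$. By Le Cam's third lemma, the power tends to $\Phi(\kappa-z)$.

Finally, $\xi'\mathbf L\xi$ is a weighted sum of independent $\chi^2_1$ variables for every $\tau$. The weights are the eigenvalues of $\mathbf L^{1/2}(I+\tau^2\mathbf K)\mathbf L^{1/2}$, which are nondecreasing in $\tau^2$. The power is thus nondecreasing in $\tau^2$, and the case $\kappa=\infty$ follows.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Altonji, J. G. and Segal, L. M. (1996). Small-sample bias in GMM estimation of covariance structures. \emph{Journal of Business and Economic Statistics} 14, 353--366.

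Boot, T. and Ligtenberg, J. W. (2025). Identification- and many instrument-robust inference via invariant moment conditions. arXiv:2303.07822.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Breitung, J., Roling, C. and Salish, N. (2016). Lagrange multiplier type tests for slope homogeneity in panel data models. \emph{Econometrics Journal} 19, 166--202.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability} 1, 19--42.

Chen, S. X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. \emph{Biometrika} 96, 711--722.

Chesher, A. (1984). Testing for neglected heterogeneity. \emph{Econometrica} 52, 865--872.

Chesher, A. and Spady, R. (1991). Asymptotic expansions of the information matrix test statistic. \emph{Econometrica} 59, 787--815.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366. North-Holland.

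Davidson, R. and MacKinnon, J. G. (1998). Graphical methods for investigating the size and power of hypothesis tests. \emph{The Manchester School} 66, 1--26.

Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{Journal of Econometrics} 117, 55--93.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{Journal of Multivariate Analysis} 14, 1--16.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{Annals of Statistics} 37, 1079--1111.

Horowitz, J. L. (1994). Bootstrap-based critical values for the information matrix test. \emph{Journal of Econometrics} 61, 395--411.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Jonsson, F. (2010). On the quadratic moment of self-normalized sums. \emph{Statistics and Probability Letters} 80, 1289--1296.

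Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields} 166, 1175--1194. See also Theorem 3.1 of arXiv:1312.2903.

Pan, G. M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. \emph{Annals of Applied Probability} 21, 1860--1910.

Peng, H. and Schick, A. (2018). Asymptotic normality of quadratic forms with random vectors of increasing dimension. \emph{Journal of Multivariate Analysis} 164, 22--39.

Pesaran, M. H. and Yamagata, T. (2008). Testing slope homogeneity in large panels. \emph{Journal of Econometrics} 142, 50--93.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Annals of Statistics} 16, 356--366.

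Presnell, B. and Boos, D. D. (2004). The IOS test for model misspecification. \emph{Journal of the American Statistical Association} 99, 216--227.

Schumann, M. (2026). The panel information matrix test. arXiv:2610.12350.

Wang, S. and Zhou, W. (2026). Hotelling's $T^2$ and the generalized domain of attraction of the normal law. arXiv:2611.14977.

White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.

Zhou, Q. M., Song, P. X.-K. and Thompson, M. E. (2012). Information ratio test for model misspecification in quasi-likelihood inference. \emph{Journal of the American Statistical Association} 107, 205--213.

\endgroup
\end{document}
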